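\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\Dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\prom}[1]{\langle#1\rangle}

\title{The Calder\'on problem for composite media:\\ recovering a smooth effective conductivity at algebraic rates}
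\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Calder\'on problem in dimension $d\ge3$ for a uniformly elliptic, merely measurable matrix conductivity. We assume that it is close, in the sense of homogenization, to an unknown scalar conductivity bounded in $C^s$, with $s$ large. If the homogenization error is treated as noise, the classical estimates give only a logarithmic rate. We prove that this loss does not occur. The homogenization error affects smooth averages of the effective conductivity linearly, and the $L^2$ error with the power $2s/(2s+d)$. Only the measurement error $\delta$ enters through a logarithm.

For a random two-phase checkerboard with about $n$ cells and any fixed contrast, and for $s$ large in terms of $d$ and the contrast, the Dirichlet-to-Neumann operator of one sample determines the $C^s$ volume fraction with error $O(n^{-s/(2s+d)+\kappa}+|\log\delta|^{-s})$, for every $\kappa>0$. The exponent $s/(2s+d)$ cannot be improved even by inspecting every cell. Both reconstructions can be realized by DeepONets, whose size we do not estimate.
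\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Setting: the Calder\'on problem for a composite}

Let $\Omega\subset\R^d$, $d\ge3$, be a smooth, bounded and connected domain. After a dilation, $\overline\Omega\subset B_1$, where $B_r=B(0,r)$. Given a bounded, uniformly positive, symmetric matrix field $A$, consider
\begin{equation}\label{eq:direct}
\Dv(A\nabla u)=0\quad\text{in }\Omega,\qquad u=f\quad\text{on }\partial\Omega .
\end{equation}
The \emph{Dirichlet-to-Neumann operator} $\Lambda_A:H^{1/2}(\partial\Omega)\to H^{-1/2}(\partial\Omega)$ is defined by $\prom{\Lambda_Af,\varphi|_{\partial\Omega}}=\int_\Omega A\nabla u\cdot\nabla\varphi$ for $\varphi\in H^1(\Omega)$. Calder\'on's problem asks what $\Lambda_A$ says about $A$.

Most of the theory is written for a smooth scalar conductivity $b$. For a rock or a tissue, such a $b$ is only an \emph{effective} coefficient. The true $A$ oscillates with large amplitude at a small scale $\varepsilon$, and the instrument measures $\Lambda_A$, not $\Lambda_b$. We ask how well $b$ can be recovered from $\Lambda_A$.

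\subsection{Brief review of results on the Calder\'on problem}

Uniqueness for smooth scalar conductivities is due to Sylvester and Uhlmann \cite{SU87}, and reconstruction to Nachman \cite{Na88}. Caro and Rogers \cite{CR16} reached the Lipschitz class. A recent preprint \cite{Op26} constructs two different bounded scalar conductivities in dimension three with the same data, so one cannot in general expect to find $A$ first and homogenize it afterwards.

Alessandrini \cite{Al88} proved that, under a smoothness bound, an error $\delta$ in the data produces an error at most $C|\log\delta|^{-c}$ in the conductivity. For Schr\"odinger potentials, Novikov \cite{No11} obtained exponents that grow with the smoothness. Mandache \cite{Ma01} showed that the logarithm is necessary, and Abraham and Nickl \cite{AN19} showed that it persists for Gaussian white noise.

In a composite, $\Lambda_A-\Lambda_b$ is typically of the size of a power of $\varepsilon$. The results above then determine $b$ only up to a power of $1/|\log\varepsilon|$, however good the instrument is.

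\subsection{Main goal}

We show that the accuracy is in fact a power of $\varepsilon$, and we find the optimal power for a basic random model. Our starting point is the work of Castro, Mu\~noz and Valenzuela \cite{CMV24}. They place $\Lambda_A$ in a Hilbert space $W_\mu$ and approximate the inverse Calder\'on mapping in mean square by DeepONets. Their theorem has no rate, and for $d\ge3$ it concerns Lipschitz conductivities, because it relies on injectivity. The norm of $W_\mu$, however, is weak enough to make a composite close to its effective medium. This raises the question whether an inverse mapping can be approximated, uniformly and with a rate, on all rough media near a smooth class.

\subsection*{Organization of this paper}

Section \ref{S2} discusses related work, Section \ref{S3} gives the definitions, and Section \ref{S4} states the results. Section \ref{S5} collects standard tools. Section \ref{S6} contains the central estimate, and Section \ref{S7} the probabilistic ones. The theorems are proved in Section \ref{S8}. Section \ref{S9} lists limitations and open problems.

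\section{Homogenization and learning techniques in inverse problems}\label{S2}

\subsection{Inverse homogenization}

In the plane, Alessandrini and Cabib \cite{AC08} and Faraco, Kurylev and Ruiz \cite{FKR14} proved qualitative stability with respect to $H$-convergence, in a fixed gauge or up to changes of variables. Desbrun, Donaldson and Owhadi \cite{DDO09} proposed planar algorithms based on harmonic coordinates. The use of a homogenized model to invert multiscale data is studied in \cite{NPS12,FE17}, and stochastic homogenization of the forward tomography problem in \cite{PS15}.

The closest estimate to ours that we know is that of Alberti and Santacesaria \cite{AS19}. They use exponential solutions as a perturbed Fourier basis, and they allow the potential to lie near a finite dimensional model. Their potentials are bounded, which requires two derivatives of the true conductivity. Here the true conductivity has no derivatives, and need not be close to the model in any $L^q$ norm.

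\subsection{Operator learning and random conductivities}

DeepONets were introduced in \cite{LJK19}. After \cite{CMV24}, de Hoop, Kovachki, Lassas and Nelsen \cite{HKLN25} proved uniform approximation of the inverse mapping by neural operators, on classes bounded in $C^{1,\alpha}$ when $d\ge3$. Finotti and Santacesaria \cite{FS26} construct particular laws for which the inverse mapping is Lipschitz with high probability, on a Sobolev class when $d\ge3$. Composites with $\varepsilon\to0$ leave every such class.

\section{First introduction to Green operators and DeepONets}\label{S3}

Fix $M>1$, $R\ge1$ and an integer $s\ge 2d+6$. We write $\prom{\xi}=1+|\xi|$, and $\prom{F,G}=\int_\Omega F\cdot G$ without complex conjugation.

\begin{definition}[Admissible conductivities]
$\cA$ is the set of measurable symmetric matrix fields on $\Omega$ with $M^{-1}I\le A\le MI$. $\cB$ is the set of scalar $b\in\cA$ with $\norm{b}_{C^s(\overline\Omega)}\le R$.
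\end{definition}

Neither class is assumed to be known near the boundary.

\subsection{How to measure the homogenization error}

For $A\in\cA$ and $F\in L^2(\Omega;\CC^d)$, let $\Gamma_AF=\nabla u$, where
\[
\int_\Omega A\nabla u\cdot\nabla\varphi=\int_\Omega F\cdot\nabla\varphi\qquad\text{for all }\varphi\in H^1(\Omega).
\]
The \emph{Green operator} $\Gamma_A$ is symmetric and nonnegative, with norm at most $M$. If $\nabla u_j=\Gamma_{A_j}F_j$, then
\begin{equation}\label{eq:res}
\prom{(\Gamma_{A_2}-\Gamma_{A_1})F_1,F_2}=\int_\Omega(A_1-A_2)\nabla u_1\cdot\nabla u_2 .
\end{equation}
For a bounded operator $T$ on $L^2(\Omega;\CC^d)$ we record its largest Fourier coefficient up to frequency $K$:
\[
\norm{T}_K=\sup\big\{|\prom{T(e^{ik\cdot x}\omega),e^{ik'\cdot x}\omega'}|:\ k,k'\in\R^d,\ |k|,|k'|\le K,\ \omega,\omega'\in S^{d-1}\big\}.
\]

\begin{definition}
The \emph{defect} of a pair $(A,b)$ is $\Gamma_A-\Gamma_b$. For $A,A'\in\cA$ we set
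\[
\dist_H(A,A')=\inf\{t>0:\ \norm{\Gamma_A-\Gamma_{A'}}_{1/t}\le t\}.
\]
\end{definition}

Convergence in this metric is weak convergence of the Green operators, that is, $H$-convergence. It involves only averaged responses to slowly varying sources.

\subsection{The data space and the networks}

Fix $m>d/2$, and let $\mu$ be the centered Gaussian measure with covariance $(I-\Delta_{\partial\Omega})^{-m}$ on $L^2(\partial\Omega)$. It has a finite second moment on $H^{1/2}(\partial\Omega)$. As in \cite{CMV24}, we regard $\Lambda_A$ as the function $(f,g)\mapsto\prom{\Lambda_Af,g}$ in $W_\mu=L^2(\mu\otimes\mu)$. On bilinear forms, the norm of $W_\mu$ is the Hilbert--Schmidt norm from $H^m$ to $H^{-m}$. It is dominated by the usual operator norm. The set $\{\Lambda_A:A\in\cA\}$ is precompact in $W_\mu$, because its coefficients in the eigenbasis have a common square summable majorant.

Fix orthonormal bases of $W_\mu$ and $L^2(\Omega)$. A \emph{DeepONet} $\cF:W_\mu\to L^2(\Omega)$ reads finitely many coefficients of its input, applies a ReLU network to them, and uses the outputs as coefficients of finitely many basis vectors.

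Unless stated otherwise, constants depend only on $\Omega,M,R,s,m$.

\section{Main Results}\label{S4}

\subsection{Stability of the effective conductivity}

\begin{theorem}\label{MT1}
Let $d\ge3$, $s\ge2d+6$ and $\gamma=1/(4d+16)$. Let $A_j\in\cA$, $b_j\in\cB$ and $D_j=\Gamma_{A_j}-\Gamma_{b_j}$, $j=1,2$. Suppose that, for some $K\ge1$ and $0<\delta\le1/2$,
\begin{equation}\label{eq:hyp}
\norm{D_1}_K\le\frac1K,\qquad \norm{D_2}_K\le\frac1K,\qquad\norm{\Lambda_{A_1}-\Lambda_{A_2}}_{W_\mu}\le\delta .
\end{equation}
Put $\eta=\norm{D_1-D_2}_K$. Then
\begin{equation}\label{eq:MT1a}
\norm{b_1-b_2}_{L^2(\Omega)}\le C\Big(\eta^{\frac{2s}{2s+d}}+K^{-\gamma s}+|\log\delta|^{-s}\Big),
\end{equation}
and for every $\varphi\in H^{2d}(\Omega)$,
\begin{equation}\label{eq:MT1b}
\Big|\int_\Omega(b_1-b_2)\varphi\Big|\le C\big(\eta+K^{-\gamma s}+|\log\delta|^{-s}\big)\norm{\varphi}_{H^{2d}(\Omega)} .
\end{equation}
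\end{theorem}

Suppose that $s\ge4d+16$ and $\dist_H(A_j,b_j)<t\le1$. With $K=1/t$ we have $\eta\le2t$ and $K^{-\gamma s}\le t$. Smooth averages of the effective conductivity are then determined up to
\[
C\big(t+|\log\delta|^{-s}\big).
\]
The first power of $t$ is optimal: take $A_1=A_2=b_1=1$ and $b_2$ a nearby constant. A logarithmic term is needed by \cite{Ma01}, already when $A_j=b_j$.

\begin{remark}
The leading term contains only the difference of the two defects. A bias shared by both media, such as a boundary layer, cancels. This is what gives the optimal exponent in Theorem \ref{MT3}.
\end{remark}

\subsection{Approximation of the inverse mapping on rough media}

\begin{theorem}\label{MT2}
Let $d\ge3$, $s\ge4d+16$, $0<t\le1$ and $0<\delta\le1/12$. There is a DeepONet $\cF$ such that
\[
\norm{\cF(\Lambda_A+E)-b}_{L^2(\Omega)}\le C\Big(t^{\frac{2s}{2s+d}}+|\log\delta|^{-s}\Big)
\]
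for all $A\in\cA$ and $b\in\cB$ with $\dist_H(A,b)<t$, and all $E\in W_\mu$ with $\norm{E}_{W_\mu}\le\delta$.
\end{theorem}

One network serves for all these microstructures, and no injectivity of $A\mapsto\Lambda_A$ is assumed.

\subsection{The optimal rate for a random composite}

Let $0<\varepsilon<1$ and $n=\varepsilon^{-d}$. The \emph{cells} are the nonempty sets $Q_i=\Omega\cap\varepsilon(i+[0,1)^d)$, $i\in\mathbb Z^d$. Fix a point $x_i$ in each cell, and let
\[
\cP=\{p\in C^s(\overline\Omega):\ \norm{p}_{C^s}\le R,\ 1/4\le p\le3/4\}.
\]
Given $p$, let $A=M$ on $Q_i$ with probability $p(x_i)$ and $A=1$ there otherwise, independently for different cells. We write $\E_p$ for the expectation. The unknown is the volume fraction $p$, and only one sample of $A$ is measured.

\begin{theorem}\label{MT3}
Let $d\ge3$ and $M>1$. There is $s_0=s_0(d,M)$ such that the following holds for $s\ge s_0$ and $\kappa>0$. For all $0<\varepsilon<1$ and $0<\delta\le1/12$ there is a DeepONet $\cF$ with
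\begin{equation}\label{eq:MT3}
\sup_{p\in\cP}\Big(\E_p\sup_{\norm{E}_{W_\mu}\le\delta}\norm{\cF(\Lambda_A+E)-p}_{L^2}^2\Big)^{1/2}\le C_\kappa\Big(n^{-\frac{s}{2s+d}+\kappa}+|\log\delta|^{-s}\Big).
\end{equation}
Conversely, every estimator $\hat p$ that is given the values of all the cells satisfies
\[
\sup_{p\in\cP}\big(\E_p\norm{\hat p(A)-p}_{L^2}^2\big)^{1/2}\ge c\,n^{-\frac s{2s+d}} .
\]
\end{theorem}

Thus, once $\delta\le\exp(-n^{1/(2s+d)})$, boundary measurements have the same minimax exponent as a complete picture of the interior.

\begin{remark}
Exact data determine a piecewise constant conductivity on a known regular partition \cite{AV05}. But the stability constant for recovering $n$ cells can be as large as $\exp(cn^{1/(2d-1)})$ \cite{Ro06}. Theorem \ref{MT3} requires much less precision than this, and its proof does not recover any cell.
\end{remark}

\subsection{Method of proof}

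The classical argument tests the data against solutions of size $e^{y\cdot x}$ and $e^{-y\cdot x}$. An arbitrary error is then multiplied by $e^{C|y|}$, since it may couple points where both solutions are large. A microstructure acts locally, and at a single point the two exponentials cancel. The difficulty is that $A-b$ is local but not small, whereas $\Gamma_A-\Gamma_b$ is small but not local.

We add to both equations the same smooth penalty at a scale $h$. The resulting comparison operators are small on real frequencies, and bounded with exponential weights of slope up to $c/h$. By the three lines theorem they remain small, with no loss of power, for slopes up to $h^{-1/2}$. A contraction then removes the penalty and produces exact exponential solutions of the rough equation, to which the data can be applied.

The weighted bound is a Combes--Thomas argument \cite{CT73}. Localization by constraining local averages is familiar from numerical homogenization \cite{MP14}. The probabilistic part adapts the compactness method of \cite{AL87}, the sensitivity estimates of \cite{GO11} and the Bernoulli perturbations of \cite{DG16}.

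\section{A brief review on boundary data and exponential solutions}\label{S5}

\subsection{The use of the data}

\begin{lemma}\label{L:data}
There is $\theta>0$ with the following property. If $\nabla u_j=\Gamma_{A_j}F_j$ and $\Dv(A_j\nabla u_j)=0$ in $\Omega$, then
\[
\Big|\int_\Omega(A_1-A_2)\nabla u_1\cdot\nabla u_2\Big|\le C\norm{\Lambda_{A_1}-\Lambda_{A_2}}_{W_\mu}^\theta\norm{F_1}_\infty\norm{F_2}_\infty .
\]
\end{lemma}

\begin{proof}
The integral equals $\prom{(\Lambda_{A_1}-\Lambda_{A_2})u_1,u_2}$. Normalize $u_j$ to have mean zero. Meyers' estimate for the Neumann problem \cite{Gr89} gives $\norm{u_j}_{W^{1,q}}\le C\norm{F_j}_\infty$ for some $q=q(\Omega,M)>2$. Hence the traces are bounded in $H^r(\partial\Omega)$ for some $r\in(1/2,m)$. The form $\Lambda_{A_1}-\Lambda_{A_2}$ is bounded by $C$ on $H^{1/2}\times H^{1/2}$, and by its $W_\mu$ norm on $H^m\times H^m$. Interpolation gives the claim.
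\end{proof}

\subsection{Exponential solutions for smooth conductivities}

We extend each $b\in\cB$ to $\R^d$ so that $\log b$ is supported in $B_2$ and uniformly bounded in $C^s$. For $0<t\le1$ put $\norm{a}_{(t)}=\sum_{j=0}^{s-2}t^j\norm{\nabla^ja}_{L^2(B_3)}$.

\begin{lemma}[\cite{SU87}]\label{L:cgo}
There is $\tau_0\ge1$ such that the following holds for $b\in\cB$ and $\zeta\in\CC^d$ with $\zeta\cdot\zeta=0$, $|\zeta|\ge\tau_0$.
\begin{enumerate}
\item[(i)] The equation $\Dv(b\nabla v)=0$ has a solution $v=e^{\zeta\cdot x}b^{-1/2}(1+r)$ in $B_3$ with $\norm{r}_{(1)}\le C/|\zeta|$.
\item[(ii)] There is a linear operator $\mathcal G_\zeta$ on $C_c^\infty(\Omega)$ such that $-\Dv(b\nabla(e^{\zeta\cdot x}\mathcal G_\zeta f))=e^{\zeta\cdot x}f$ and $\norm{\mathcal G_\zeta f}_{(t)}\le C\norm{f}_{(t)}$ for all $0<t\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \cite{SU87}, $\Delta+2\zeta\cdot\nabla$ has a translation invariant right inverse $G_\zeta$ with $\norm{G_\zeta f}_{L^2(B_3)}\le C|\zeta|^{-1}\norm{f}_{L^2}$ for $f$ supported in $B_2$. It commutes with derivatives. Multiplication by $q=\Delta\sqrt b/\sqrt b$ is bounded for $\norm{\cdot}_{(t)}$, uniformly in $t$. Take $r=G_\zeta(1-qG_\zeta)^{-1}q$ and $\mathcal G_\zeta f=-b^{-1/2}G_\zeta(1-qG_\zeta)^{-1}(b^{-1/2}f)$.
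\end{proof}

\subsection{A norm for amplitudes}

Let $K$ be large, and set
\[
h=K^{-2\gamma},\qquad\sigma=s-d-3\ge s/2 .
\]
Then $h^{-d-4}=K^{1/2}$ and $(hK)^{-\sigma}\le K^{-\sigma/2}\le K^{-1}$. For a function or vector field $a$ on $\Omega$ define
\[
\norm{a}_{\cW}=\inf\int_{\R^d}(1+h|k|)^\sigma|\hat a(k)|\,dk,\qquad\norm{a}_{\cW^1}=\norm{a}_\cW+\norm{\nabla a}_\cW,
\]
where the infimum is over extensions to $\R^d$. We have $\norm{a}_\infty\le C\norm{a}_\cW$ and $\norm{aa'}_\cW\le C\norm{a}_\cW\norm{a'}_\cW$. Stein's extension and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:sob}
\norm{a}_\cW\le Ct^{-d/2}\sum_{j=0}^{s-3}t^j\norm{\nabla^ja}_{L^2(\Omega)},\qquad\norm{a}_{\cW^1}\le Ct^{-1-d/2}\norm{a}_{(t)}\qquad(h\le t\le1).
\end{equation}
Finally, let $T$ have norm at most $4M$ on $L^2$, and let $|k|,|k'|\le K/2$. Then
\begin{equation}\label{eq:test}
|\prom{T(e^{ik\cdot x}G),e^{ik'\cdot x}G'}|\le C\big(\norm{T}_K+K^{-\sigma/2}\big)\norm{G}_\cW\norm{G'}_\cW .
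\end{equation}
To see this, split the Fourier integrals of $G$ and $G'$ at frequency $K/2$. The low parts are controlled by $\norm{T}_K$. The high part of $G$ is uniformly bounded by $C(hK)^{-\sigma}\norm{G}_\cW$, and likewise for $G'$.

\section{An improved Alessandrini identity}\label{S6}

In this section \eqref{eq:hyp} holds, $K$ is larger than a constant, and
\[
\eta_*=\eta+K^{-\sigma/2}+K^{-1/2}\norm{b_1-b_2}_{L^\infty(\Omega)} .
\]

\subsection{A local comparison operator}

Choose a maximal $2h$-separated family of points $z_l\in\Omega$ at distance at least $h$ from $\partial\Omega$. Fix $0\le\chi\in C_c^\infty(B_1)$ with $\norm{\chi}_{L^2}=1$. The functions $\chi_l=h^{-d/2}\chi((\cdot-z_l)/h)$ have disjoint supports in $\Omega$. Let $\Pi$ be the orthogonal projection onto their span. The balls $B(z_l,4h)$ cover $\Omega$ with bounded overlap, so local Poincar\'e inequalities give
\begin{equation}\label{eq:poinc}
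\norm{u}_{L^2}\le C\big(h\norm{\nabla u}_{L^2}+\norm{\Pi u}_{L^2}\big),\qquad u\in H^1(\Omega).
\end{equation}

Let $(A,b)$ be either pair $(A_j,b_j)$. For $w\in H^1(\Omega)$, the Lax--Milgram theorem gives a unique $Jw\in H^1(\Omega)$ such that
\begin{equation}\label{eq:J}
\int_\Omega A\nabla Jw\cdot\nabla\varphi=\int_\Omega b\nabla w\cdot\nabla\varphi-\int_\Omega\psi[w]\varphi,\qquad\psi[w]:=h^{-2}\Pi(Jw-w),
\end{equation}
for all $\varphi\in H^1(\Omega)$. Both $Jw$ and $\psi[w]$ are linear in $w$.

Taking $\varphi=1$ shows that $\psi=\psi[w]$ has mean zero. Let $F_\psi$ be the gradient field satisfying $\int F_\psi\cdot\nabla\varphi=\int\psi\varphi$ for all $\varphi\in H^1(\Omega)$. Regularity for the Neumann Laplacian gives $\norm{F_\psi}_{H^j}\le Ch^{-j}\norm{\psi}_{L^2}$ for $j\le s$. By \eqref{eq:J} and \eqref{eq:sob},
\begin{equation}\label{eq:Fpsi}
\nabla Jw=\Gamma_A(b\nabla w-F_\psi),\qquad\norm{F_\psi}_\cW\le Ch^{-d/2}\norm{\psi}_{L^2}.
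\end{equation}
We write $J_j,\psi_j$ for the operators of the two pairs, and introduce the bilinear form
\[
\mathsf B(w_1,w_2)=\int_\Omega(A_1-A_2)\nabla J_1w_1\cdot\nabla J_2w_2-\int_\Omega(b_1-b_2)\nabla w_1\cdot\nabla w_2 .
\]

\begin{lemma}[Locality]\label{L:weight}
There is $c_0>0$ such that, for $y\in\R^d$ with $|y|\le c_0/h$,
\[
\norm{e^{-y\cdot x}\nabla Jw}_{L^2}+h\norm{e^{-y\cdot x}\psi[w]}_{L^2}\le C\norm{e^{-y\cdot x}\nabla w}_{L^2}.
\]
In particular, $|\mathsf B(w_1,w_2)|\le C\norm{e^{-y\cdot x}\nabla w_1}_{L^2}\norm{e^{y\cdot x}\nabla w_2}_{L^2}$.
\end{lemma}

\begin{proof}
Write $Jw-w=e^{y\cdot x}f$ and $\Pi_y=e^{-y\cdot x}\Pi e^{y\cdot x}$. Since the $\chi_l$ have disjoint supports of diameter at most $2h$, we have $\norm{\Pi_y-\Pi}\le Ch|y|$. Testing \eqref{eq:J} with $e^{-y\cdot x}\bar f$ gives
\[
\int_\Omega A(\nabla f+yf)\cdot(\nabla\bar f-y\bar f)+h^{-2}\int_\Omega(\Pi_yf)\bar f=\int_\Omega e^{-y\cdot x}(b-A)\nabla w\cdot(\nabla\bar f-y\bar f).
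\]
By \eqref{eq:poinc}, the real part of the left side is at least
\[
c\big(\norm{\nabla f}_{L^2}^2+h^{-2}\norm{f}_{L^2}^2\big)-C\big(|y|^2+|y|/h\big)\norm{f}_{L^2}^2 .
\]
For small $c_0$ this yields $\norm{\nabla f}_{L^2}+h^{-1}\norm{f}_{L^2}\le C\norm{e^{-y\cdot x}\nabla w}_{L^2}$. The lemma follows, since $e^{-y\cdot x}\psi[w]=h^{-2}\Pi_yf$.
\end{proof}

\begin{lemma}[Smallness at real frequencies]\label{L:real}
Let $w_j=e^{ik_j\cdot x}a_j$, where $k_j\in\R^d$, $|k_j|\le K/2$ and $\norm{a_j}_{\cW^1}\le1$. Then
\[
\norm{\psi_j[w_j]}_{L^2}\le Ch^{-2-d/2}K^{-1}\prom{k_j},\qquad|\mathsf B(w_1,w_2)|\le C\eta_*\prom{k_1}\prom{k_2}.
\]
\end{lemma}

\begin{proof}
We have $b_j\nabla w_j=e^{ik_j\cdot x}G_j$ with $\norm{G_j}_\cW\le C\prom{k_j}$. For the first estimate we drop the index. Since $\nabla w=\Gamma_b(b\nabla w)$, formula \eqref{eq:Fpsi} gives $\nabla(Jw-w)=D(b\nabla w)-\Gamma_AF_\psi$. Therefore
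\[
h^2\norm{\psi}_{L^2}^2=\int_\Omega\bar\psi\,(Jw-w)=\prom{D(b\nabla w),\overline{F_\psi}}-\prom{\Gamma_AF_\psi,\overline{F_\psi}}.
\]
The last pairing is nonnegative. By \eqref{eq:test}, \eqref{eq:hyp} and \eqref{eq:Fpsi}, the preceding one is at most $CK^{-1}\prom{k}h^{-d/2}\norm{\psi}_{L^2}$ in modulus. This proves the first estimate. It also gives $\norm{F_{\psi_j}}_\cW\le CK^{-1/2}\prom{k_j}$.

Now put $F_j=b_j\nabla w_j-F_{\psi_j}$ and $T=\Gamma_{b_2}-\Gamma_{b_1}$. Applying \eqref{eq:res} to both terms of $\mathsf B$, we find
\[
\mathsf B(w_1,w_2)=\prom{(D_2-D_1)F_1,F_2}+\big[\prom{TF_1,F_2}-\prom{T(b_1\nabla w_1),b_2\nabla w_2}\big].
\]
By \eqref{eq:test}, the first term is at most $C(\eta+K^{-\sigma/2})\prom{k_1}\prom{k_2}$. By \eqref{eq:res}, $T$ has norm at most $M^2\norm{b_1-b_2}_\infty$. Each term of the expanded bracket contains some $F_{\psi_j}$, so the bracket is at most $CK^{-1/2}\norm{b_1-b_2}_\infty\prom{k_1}\prom{k_2}$.
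\end{proof}

\subsection{Extension to complex frequencies}

\begin{lemma}\label{L:three}
Let $\Phi$ be an entire function on $\CC^d$ with values in a Hilbert space. Let $j\in\{1,2\}$, $1\le\tau\le K^\gamma$ and $\vartheta\ge K^{-\sigma/2}$. Suppose that
\[
\norm{\Phi(\zeta)}\le(\tau+|\zeta|)^j\ \text{ if }|\operatorname{Re}\zeta|\le c_0/h,\qquad
\norm{\Phi(ik)}\le\vartheta(\tau+|k|)^j\ \text{ if }k\in\R^d,\ |k|\le K/4 .
\]
Then $\norm{\Phi(\zeta)}\le C\vartheta\tau^j$ for $|\zeta|\le\tau$.
\end{lemma}

\begin{proof}
Write $\zeta=y\omega+ik$ with $0\le y\le\tau$, $\omega\in S^{d-1}$ and $|k|\le\tau$. The function
\[
z\longmapsto e^{h^2z^2}(\tau+z)^{-j}\,\Phi(z\omega+ik)
\]
is bounded by $C$ on the strip $0\le\operatorname{Re}z\le c_0/h$. On the imaginary axis it is bounded by $C\vartheta$. For $|z|\le K/8$ this is the second hypothesis. For $|z|>K/8$ it follows from $e^{-(hK)^2/64}\le CK^{-\sigma/2}$.

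By the three lines theorem, its norm at $z=y$ is at most $C\vartheta^{1-hy/c_0}$. Since $hy\le K^{-\gamma}$, we have $\vartheta^{-hy/c_0}\le\exp(CK^{-\gamma}\log K)\le C$.
\end{proof}

\subsection{Exponential solutions for the rough media}

\begin{proposition}\label{P:main}
Let $\xi\in\R^d$ and $\max(\tau_0,|\xi|)\le\tau\le K^\gamma$. Let $\zeta_j\cdot\zeta_j=0$, $|\zeta_j|=\tau$ and $\zeta_1+\zeta_2=-i\xi$. Let $v_j$ be the solution of Lemma \ref{L:cgo}(i) for $b_j$ and $\zeta_j$. Then
\[
\Big|\int_\Omega(b_1-b_2)\nabla v_1\cdot\nabla v_2\Big|\le C\tau^2\big(\eta_*+e^{2\tau}\delta^\theta\big).
\]
\end{proposition}

\begin{proof}
{\bf Step 1. Exact solutions.} Fix one pair and drop the index. By Lemmas \ref{L:weight} and \ref{L:real}, Lemma \ref{L:three} applies to a constant multiple of $\zeta\mapsto he^{-\zeta\cdot x}\psi[e^{\zeta\cdot x}a]$, with $j=1$ and $\vartheta=h^{-1-d/2}K^{-1}$. Thus
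\begin{equation}\label{eq:psi}
\norm{e^{-\zeta\cdot x}\psi[e^{\zeta\cdot x}a]}_{L^2}\le C\tau h^{-2-d/2}K^{-1}\norm{a}_{\cW^1}.
\end{equation}
The function on the left is a linear combination of the $e^{-\zeta\cdot(x-z_l)}\chi_l$, and $h|\zeta|\le1$. So its $\norm{\cdot}_{(h)}$ norm is bounded by $C$ times its $L^2$ norm. Define
\[
Sa=\mathcal G_\zeta\big(e^{-\zeta\cdot x}\psi[e^{\zeta\cdot x}a]\big).
\]
By Lemma \ref{L:cgo}(ii) and \eqref{eq:sob} with $t=h$, the norm of $S$ on $\cW^1$ is at most $C\tau h^{-3-d}K^{-1}\le CK^{-1/2}$.

Write $v=e^{\zeta\cdot x}a^0$. By \eqref{eq:sob} with $t=1$, $\norm{a^0}_{\cW^1}\le C$. Set $a=(1-S)^{-1}a^0$ and $w=e^{\zeta\cdot x}a$. Then
\begin{equation}\label{eq:close}
\norm{a-a^0}_{\cW^1}\le CK^{-1/2},\qquad-\Dv(b\nabla w)=\psi[w]\quad\text{in }\Omega .
\end{equation}
By \eqref{eq:J}, the second relation says that $\Dv(A\nabla Jw)=0$ in $\Omega$.

\medskip
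{\bf Step 2. The data.} Let $w_j=e^{\zeta_j\cdot x}a_j$ be these functions for the two pairs. Since $\Omega\subset B_1$, \eqref{eq:Fpsi} and \eqref{eq:psi} give $\norm{b_j\nabla w_j-F_{\psi_j}}_\infty\le C\tau e^\tau$. By Lemma \ref{L:data},
\[
\Big|\int_\Omega(A_1-A_2)\nabla J_1w_1\cdot\nabla J_2w_2\Big|\le C\tau^2e^{2\tau}\delta^\theta .
\]

\medskip
{\bf Step 3. The defect.} Keep $a_1,a_2$ fixed and consider the entire function
\[
\Phi(\zeta)=\mathsf B\big(e^{\zeta\cdot x}a_1,\ e^{-(\zeta+i\xi)\cdot x}a_2\big).
\]
The real parts of the two exponents are opposite. By Lemmas \ref{L:weight} and \ref{L:real}, Lemma \ref{L:three} applies to $\Phi/C$ with $j=2$ and $\vartheta=\eta_*$. At $\zeta=\zeta_1$ it gives $|\mathsf B(w_1,w_2)|\le C\eta_*\tau^2$.

Together with Step 2, this is the desired estimate with $w_j$ in place of $v_j$. By \eqref{eq:close}, replacing $w_j$ by $v_j$ costs at most $C\tau^2K^{-1/2}\norm{b_1-b_2}_\infty\le C\tau^2\eta_*$.
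\end{proof}

\section{Description of the random defect}\label{S7}

For the checkerboard we split the defect into its mean and its fluctuation. The mean may be much larger than $n^{-1/2}$, but it depends weakly on $p$.

\subsection{Results from stochastic homogenization}

Let $\ell$ be a power of $3$. A \emph{block} $\square$ is a cube of the grid of side $\ell\varepsilon$ that is contained in $\Omega$; its center is $x_\square$. Define symmetric matrices $\mathbf a(\square)$ and $\mathbf a_*(\square)$, both between $I$ and $MI$, by
\begin{align*}
\xi\cdot\mathbf a(\square)\xi&=\min_{v\in\xi\cdot x+H_0^1(\square)}\frac1{|\square|}\int_\square A\nabla v\cdot\nabla v,\\
q\cdot\mathbf a_*(\square)^{-1}q&=\max_{v\in H^1(\square)}\frac1{|\square|}\int_\square(2q\cdot\nabla v-A\nabla v\cdot\nabla v).
\end{align*}
For \emph{constant} $p\in[0,1]$, the homogenized matrix is a scalar $\bar a(p)\in[1,M]$, by cubic symmetry. We use two published facts.
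\begin{itemize}
\item There are $C$ and $\alpha_0\in(0,1]$, depending only on $d,M$, such that $\E_p|\mathbf a(\square)-\bar a(p)I|+\E_p|\mathbf a_*(\square)-\bar a(p)I|\le C\ell^{-\alpha_0}$. See \cite[Theorem 2.4]{AKM19}, which builds on \cite{ArS16}.
\item The function $\bar a$ is real analytic on $[0,1]$ \cite{DG16}.
\end{itemize}
We also have $\bar a'\ge c>0$. Indeed, raising one cell $Q$ from $1$ to $M$ increases the minimal energy by at least $(M-1)\int_Q|\nabla v|^2$, where $v$ is the new minimizer. By the energy estimate for their difference, the old and new minimizers have comparable energies on $Q$. Summing over cells, Russo's formula gives $\frac d{dp}\E_p[\xi\cdot\mathbf a(\square)\xi]\ge c|\xi|^2$ for cubes of any size. Letting the size tend to infinity proves the claim.

Now let $p$ be variable, with
\begin{equation}\label{eq:p}
\norm{p}_{C^1}\le R+1,\qquad1/8\le p\le7/8 .
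\end{equation}
Put $b=\bar a(p)$, $b_\square=b(x_\square)$ and $e(\square)=|\mathbf a(\square)-b_\square I|+|\mathbf a_*(\square)-b_\square I|$. The $e(\square)$ are independent and bounded. Couple the cells of $\square$ with cells of constant parameter $p(x_\square)$. The two samples differ with probability at most $C\ell^{d+1}\varepsilon$, so
\begin{equation}\label{eq:e}
\E_p\,e(\square)\le C(\ell^{-\alpha_0}+\ell^{d+1}\varepsilon).
\end{equation}

\subsection{The mean defect}

Let $\overline D_p=\E_p\Gamma_A-\Gamma_{\bar a(p)}$ and $\alpha=\alpha_0/(d+2)$.

\begin{lemma}\label{L:mean}
For small $\varepsilon$, all $K\ge1$ and all $p,p'\in\cP$,
\[
\norm{\overline D_p}_K\le CK^2\varepsilon^\alpha,\qquad\norm{\overline D_p-\overline D_{p'}}_K\le CK^2\varepsilon^{\alpha/3}\norm{p-p'}_{C^1}.
\]
\end{lemma}

\begin{proof}
By polarization, it suffices to prove the bounds without $K^2$ for the quadratic forms at a real field $F$ with $\norm{F}_{C^1}\le1$. Write
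\[
\mathcal Q(A)=\prom{\Gamma_AF,F}=\max_u\int_\Omega(2F\cdot\nabla u-A\nabla u\cdot\nabla u).
\]

{\bf Step 1. Size.} Assume only \eqref{eq:p}, and let $\nabla w=\Gamma_bF$. By Schauder estimates, $\nabla w$ is bounded in $C^{0,1/2}(\overline\Omega)$. We may replace $F$ by $b\nabla w$ in the formula for $\mathcal Q$. Put $\xi_\square=\nabla w(x_\square)$. The blocks cover $\Omega$ up to measure $C\ell\varepsilon$.

For a lower bound, test with the function equal to $w+v_\square-\xi_\square\cdot x$ on each block and to $w$ elsewhere, where $v_\square$ is the minimizer with slope $\xi_\square$. For an upper bound, take the maximizer $u$, replace $b\nabla w$ by $b_\square\xi_\square$ on each block, and use the definition of $\mathbf a_*$. Up to errors $C(\ell\varepsilon)^{1/2}$, we obtain
\[
\sum_\square|\square|\big(2b_\square|\xi_\square|^2-\xi_\square\cdot\mathbf a(\square)\xi_\square\big)\le\mathcal Q(A)\le\sum_\square|\square|\,b_\square^2\,\xi_\square\cdot\mathbf a_*(\square)^{-1}\xi_\square
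\]
and $\mathcal Q(b)=\sum|\square|b_\square|\xi_\square|^2$. Hence $|\mathcal Q(A)-\mathcal Q(b)|\le C(\ell\varepsilon)^{1/2}+C\sum|\square|e(\square)$. With $\ell\asymp\varepsilon^{-1/(d+2)}$, \eqref{eq:e} gives $|\prom{\overline D_pF,F}|\le C\varepsilon^\alpha$.

\medskip
{\bf Step 2. Second differences.} Let $p\in\cP$, $\norm{g}_{C^1}\le1$ and $f(t)=\prom{\overline D_{p+tg}F,F}$. We claim that
\begin{equation}\label{eq:second}
|f(2t)-2f(t)+f(0)|\le Ct^{3/2},\qquad0<t\le1/16 .
\end{equation}
The term $\mathcal Q(\bar a(p+tg))$ has a bounded second derivative in $t$, so only the expectation needs attention.

Take independent uniform variables $U_i$ on $[0,1]$. Let $A(t)=M$ on $Q_i$ exactly when $U_i<(p+tg)(x_i)$. Put $A^0=A(0)$, $V_1=A(t)-A(0)$ and $V_2=A(2t)-A(t)$, and let $S_j$ be the union of the cells where $V_j\ne0$. Then $A^0+V_1$ and $A^0+V_2$ have the same law. Given $A^0$ and $V_2$, each cell belongs to $S_1$ with probability at most $Ct$, and the same holds with the indices exchanged.

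Let $u_0,u_1,u_2,u_3$ be the solutions with source $F$ for $A^0$, $A^0+V_1$, $A^0+V_2$ and $A^0+V_1+V_2$. In this step $\norm{\cdot}$ is the $L^2$ norm in space and probability together. Conditioning on $A^0$ gives $\norm{1_{S_1\cup S_2}\nabla u_0}\le Ct^{1/2}$. The energy estimate then gives $\norm{\nabla(u_j-u_0)}\le Ct^{1/2}$ for $j=1,2,3$. Conditioning once more,
\[
\norm{1_{S_1}\nabla(u_2-u_0)}+\norm{1_{S_2}\nabla(u_1-u_0)}\le Ct,\qquad\text{while}\qquad\norm{1_{S_1\cup S_2}\nabla u_3}\le Ct^{1/2}.
\]
The four equations imply
\[
\int_\Omega F\cdot\nabla(u_3-u_1-u_2+u_0)=-\int_\Omega\big(V_1\nabla(u_2-u_0)+V_2\nabla(u_1-u_0)\big)\cdot\nabla u_3 .
\]
Taking expectations and using the Cauchy--Schwarz inequality proves \eqref{eq:second}.

\medskip
{\bf Step 3. First differences.} Let $p'\ne p$, and write $p'=p+tg$ with $t=\norm{p-p'}_{C^1}$. If $t\ge\varepsilon^{2\alpha/3}$, Step 1 gives the result. Otherwise choose $j$ with $\varepsilon^{2\alpha/3}\le2^jt<2\varepsilon^{2\alpha/3}$. Summing \eqref{eq:second} over dyadic scales,
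\[
\frac{|f(t)-f(0)|}t\le\frac{|f(2^jt)-f(0)|}{2^jt}+C(2^jt)^{1/2}\le C\varepsilon^{\alpha/3}.\qedhere
\]
\end{proof}

\subsection{The fluctuations}

\begin{lemma}\label{L:fluct}
For every $\kappa>0$ and $p\in\cP$, with probability at least $1-C_\kappa/n$,
\[
\norm{\Gamma_A-\E_p\Gamma_A}_{1/\varepsilon}\le n^{-1/2+\kappa}.
\]
\end{lemma}

\begin{proof}
We may assume that $\varepsilon$ is small and $\kappa<1/2$. Write $\Omega(x,r)=\Omega\cap B(x,r)$.

\medskip
{\bf Step 1. Decay of energy.} There is $C_1$ such that, for every $\rho\in(0,1/16)$, some $\nu>0$ has the following property. Suppose that $x\in\overline\Omega$ and
\begin{equation}\label{eq:good}
r\le\nu,\qquad\ell\varepsilon\le\nu r,\qquad\sum_{\square\subset\Omega(x,r)}|\square|e(\square)\le\nu r^d .
\end{equation}
Suppose also that $\int A\nabla u\cdot\nabla\varphi=0$ for all $\varphi\in H^1(\Omega)$ vanishing outside $B(x,r)$. Then
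\begin{equation}\label{eq:decay}
\int_{\Omega(x,\rho r)}|\nabla u|^2\le C_1\rho^d\int_{\Omega(x,r)}|\nabla u|^2 .
\end{equation}

To prove it, consider first a block in $\Omega(x,r)$. Let $v$ be its minimizer for a unit slope $\xi$, and $v_*$ its maximizer for $q=b_\square\xi$. The equations for $u$ and $v_*$ give
\[
\xi\cdot\int_\square(A-b_\square)\nabla u=\int_\square A\nabla u\cdot\nabla(v-v_*).
\]
The mean energy of $v-v_*$ is $\xi\cdot\mathbf a\xi-2q\cdot\xi+q\cdot\mathbf a_*^{-1}q\le Ce(\square)$. Thus
\begin{equation}\label{eq:flux}
\Big|\int_\square(A-b_\square)\nabla u\Big|\le C\big(|\square|e(\square)\big)^{1/2}\norm{\nabla u}_{L^2(\square)} .
\end{equation}

Now suppose that \eqref{eq:decay} fails along a sequence with $\nu\to0$. Rescale $B(x,r)$ to $B_1$, and normalize the integral on the right to be one. Along a subsequence, the domains converge locally in $C^1$ to a half-space or to $\R^d$, and $b$ converges to a positive constant. After subtracting constants and extending, the solutions converge weakly in $H^1(B_{1/2})$ and strongly in $L^2(B_{1/2})$.

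By \eqref{eq:good} and \eqref{eq:flux}, $(A-b)\nabla u$ tends weakly to zero. The limit is therefore harmonic in the limiting domain, with zero Neumann data on the flat boundary. By reflection, its gradient in $B_{1/8}$ is bounded independently of $\rho$. Caccioppoli's inequality on $B_{2\rho}$ and the strong convergence now bound the upper limit of the left side of \eqref{eq:decay} by $C\rho^d$, with $C$ independent of $\rho$. This is a contradiction if $C_1>C$.

\medskip
{\bf Step 2. Energy in a cell.} Put $\kappa'=\kappa/2$. Choose $\rho$ with $4C_1\rho^{\kappa'}\le1/2$, then $\nu$ from Step 1, and then a fixed large $\ell$. By \eqref{eq:e} and Hoeffding's inequality, \eqref{eq:good} holds for all $x\in\overline\Omega$ and $\varepsilon^{1-\kappa'}\le r\le\nu$, outside an event of probability at most $\varepsilon^{-C}\exp(-c\varepsilon^{-d\kappa'})$. It is enough here to take a union bound over dyadic radii and centers in $\varepsilon\mathbb Z^d$, since each ball lies in such a ball of comparable size.

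On the good event, let $\nabla u=\Gamma_AF$ with $\norm{F}_\infty\le1$, and put $I(r)=\int_{\Omega(x,r)}|\nabla u|^2$. Solve the same variational problem among functions vanishing outside $B(x,r)$. This solution has energy at most $Cr^d$, and Step 1 applies to its difference from $u$. Hence $I(\rho r)\le4C_1\rho^dI(r)+Cr^d$. Iteration gives $I(r)\le C_\kappa r^{d-\kappa'}$ for $r\ge\varepsilon^{1-\kappa'}$. In particular,
\begin{equation}\label{eq:cell}
\max_i\int_{Q_i}|\nabla u|^2\le C_\kappa\varepsilon^{(1-\kappa')(d-\kappa')}\le C_\kappa n^{-1+\kappa}.
\end{equation}

\medskip
{\bf Step 3. Concentration.} Let $Z=\prom{\Gamma_AF,F'}$ with $\norm{F}_\infty,\norm{F'}_\infty\le1$, and let $\nabla u'=\Gamma_AF'$. Let $Z^{(i)}$ be the value of $Z$ after the phase of $Q_i$ is changed. This change alters $\nabla u'$ by at most $C\norm{\nabla u'}_{L^2(Q_i)}$ in $L^2(\Omega)$. So \eqref{eq:res} gives
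\[
|Z-Z^{(i)}|\le C\norm{\nabla u}_{L^2(Q_i)}\norm{\nabla u'}_{L^2(Q_i)}.
\]
Thus $V=\sum_i|Z-Z^{(i)}|^2$ is always at most $C$, and by \eqref{eq:cell} it is at most $C_\kappa n^{-1+\kappa}$ on the good event. The moment form of the Efron--Stein inequality \cite[Theorem 2]{BBLM05} gives, for every $q\ge2$,
\[
\E_p|Z-\E_pZ|^q\le C_q\,\E_pV^{q/2}\le C_{q,\kappa}\,n^{q(-1+\kappa)/2}.
\]
For $F=e^{ik\cdot x}\omega$ and $F'=e^{ik'\cdot x}\omega'$, the variable $Z$ is Lipschitz in $(k,k',\omega,\omega')$ with a deterministic constant. Take a net of mesh $1/n$ in these parameters; it has at most $n^C$ points. Markov's inequality with large $q$ and a union bound complete the proof.
\end{proof}

\section{Recovery of the effective conductivity using DeepONets}\label{S8}

\subsection{Proof of Theorem \ref{MT1}}

Write $f=b_1-b_2$ on $\Omega$, $L=\norm{f}_{L^2(\Omega)}$ and $N=c_1\min(K^\gamma,|\log\delta|)$. The constant $c_1\in(0,1)$ is fixed in Step 2. We may assume that $N$ is larger than any prescribed constant, since otherwise both estimates are trivial.

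\medskip
{\bf Step 1. $L$ is small when $N$ is large.} If not, take a sequence with $K\to\infty$ and $\delta\to0$ along which $b_1,b_2$ converge in $C^{s-1}$ to different limits. By \eqref{eq:hyp}, $\Gamma_{A_j}$ converges weakly to the Green operator of the corresponding limit. By \eqref{eq:res} and Lemma \ref{L:data}, the two limiting operators have the same bilinear form on smooth divergence free fields. So the limits have the same Neumann-to-Dirichlet operator. This contradicts uniqueness for $C^2$ conductivities \cite{SU87,Na88}.

\medskip
{\bf Step 2. Fourier coefficients.} Let $\beta=\sqrt{b_1b_2}$ on $\R^d$, and define
\[
g=1_\Omega f/\beta,\qquad Z=\beta^{-1}\Dv(\beta\nabla g)=\Delta g+\Dv(g\nabla\log\beta)-g\Delta\log\beta .
\]
Thus $Z$ is a distribution supported in $\overline\Omega$. With the weight $\lambda(\xi)=(1+(|\xi|-N)_+)^{-d}$, set
\[
X=\sup_\xi\lambda(\xi)|\hat g(\xi)|,\qquad Y=\sup_\xi\lambda(\xi)\prom{\xi}^{-2}|\hat Z(\xi)| .
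\]
Both are finite. Since $\lambda(\xi)\le\prom{\xi-\xi'}^d\lambda(\xi')$, multiplication by a function $a$ has norm at most $C\norm{a}_{H^{2d+2}(B_3)}$ for either of these weighted norms, on distributions supported in $\overline\Omega$. The constant does not depend on $N$.

For $|\xi|\le2N$, take $\tau=C_2\prom{\xi}$, with $C_2\ge\tau_0$ to be chosen. Since $d\ge3$, there are orthonormal $\omega,\omega'$ orthogonal to $\xi$. The vectors
\[
\zeta_{1,2}=-\tfrac i2\xi\pm\Big(\tfrac\tau{\sqrt2}\,\omega+i\sqrt{\tau^2/2-|\xi|^2/4}\;\omega'\Big)
\]
satisfy $\zeta_j\cdot\zeta_j=0$, $|\zeta_j|=\tau$ and $\zeta_1+\zeta_2=-i\xi$. The equations for $v_1,v_2$ give
\[
2\nabla v_1\cdot\nabla v_2=\beta^{-1}\Dv\big(\beta\nabla(v_1v_2)\big)+\tfrac12\nabla\log(b_1/b_2)\cdot(v_2\nabla v_1-v_1\nabla v_2).
\]
By Lemma \ref{L:cgo}, $v_1v_2=\beta^{-1}e^{-i\xi\cdot x}(1+\varrho)$ with $\norm{\varrho}_{H^{s-2}(B_3)}\le C/\tau$. Multiply the identity by $f$ and integrate over $\Omega$. Since $\norm{f}_{H^1}\le CL^{1-1/s}$, we get
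\[
2\int_\Omega f\,\nabla v_1\cdot\nabla v_2=\hat Z(\xi)+\widehat{\varrho Z}(\xi)+O(\tau L^{2-1/s}).
\]
Fix $C_2$ so large that $\lambda(\xi)\prom{\xi}^{-2}|\widehat{\varrho Z}(\xi)|\le Y/2$. Then fix $c_1$ so small that $\tau\le3C_2N\le K^\gamma$ and $e^{2\tau}\delta^\theta\le e^{-N}$. Now Proposition \ref{P:main} applies.

For $|\xi|>2N$ we simply have $\lambda(\xi)\prom{\xi}^{-2}|\hat Z(\xi)|\le CN^{-d}L$. Taking the supremum over all $\xi$,
\begin{equation}\label{eq:Y}
Y\le C\big(\eta_*+e^{-N}+N^{-d}L+L^{2-1/s}\big).
\end{equation}

\medskip
{\bf Step 3. $X\le CY$.} The expression for $Z$ gives $\lambda(\xi)|\xi|^2|\hat g(\xi)|\le\prom{\xi}^2Y+C\prom{\xi}X$. Hence $\lambda(\xi)|\hat g(\xi)|\le4Y+X/2$ when $|\xi|$ exceeds a constant $C_3$.

For $|\xi|\le C_3$, solve $\Dv(\beta\nabla\phi)=e^{-i\xi\cdot x}$ in $B_3$ with zero boundary values. Then $\hat g(\xi)=\prom{Z,\beta\phi}$, and $\beta\phi$ is bounded in $H^{2d+2}(B_3)$. Since $\lambda(k)^{-1}\le\prom{k}^d$, it follows that $|\hat g(\xi)|\le CY$. This proves $X\le CY$.

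We have $K^{-1/2}\le N^{-2d-8}$, and interpolation with the $C^s$ bound gives $\norm{f}_\infty\le C(N^{d/2}L+N^{-s})$. So \eqref{eq:Y} yields
\begin{equation}\label{eq:X}
X\le C\big(\eta+N^{-s-d}+N^{-d}L+L^{2-1/s}\big).
\end{equation}

\medskip
{\bf Step 4. Conclusion.} Since $1_\Omega f=\beta g$, we have $\lambda\,|\widehat{1_\Omega f}|\le CX$. Let $\tilde f$ be the Stein extension of $f$, and let $\tilde f_t$ be its part with frequencies $|\xi|\le t$. For $1\le t\le N$,
\[
L^2=\int_\Omega f\tilde f_t+\int_\Omega f(\tilde f-\tilde f_t)\le C_4\big(t^{d/2}X+t^{-s}\big)L .
\]
If $L\le2C_4N^{-s}$, then \eqref{eq:MT1a} holds, and \eqref{eq:X} gives $X\le C(\eta+N^{-s})$.

Otherwise take $t=(2C_4/L)^{1/s}\in[1,N]$. We obtain $L^{1+d/(2s)}\le CX$. In this case the last three terms of \eqref{eq:X} are at most
\[
C\big(N^{-d/2}+L^{1-(d+2)/(2s)}\big)L^{1+d/(2s)} .
\]
As $N$ is large and $L$ is small, they can be absorbed into the left side. Thus $X\le C\eta$ and $L\le C\eta^{2s/(2s+d)}$. This proves \eqref{eq:MT1a}.

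In both cases $|\widehat{1_\Omega f}(\xi)|\le C(\eta+N^{-s})\prom{\xi}^d$. An extension of $\varphi$ satisfies $\int\prom{\xi}^d|\hat\varphi|\le C\norm{\varphi}_{H^{2d}(\Omega)}$, and \eqref{eq:MT1b} follows. \qed

\subsection{Proof of Theorem \ref{MT2}}

The passage from a stability estimate to a network is standard.

\begin{lemma}\label{L:net}
Let $\mathcal K\subset L^2(\Omega)$ be bounded, $\cT\subset\cA\times\mathcal K$ and $r,\delta>0$. Suppose that $\norm{f_1-f_2}_{L^2}\le r$ whenever $(A_j,f_j)\in\cT$ and $\norm{\Lambda_{A_1}-\Lambda_{A_2}}_{W_\mu}\le6\delta$. Then there is a DeepONet $\cF$ such that, for all $\norm{E}_{W_\mu}\le\delta$,
\begin{align*}
\norm{\cF(\Lambda_A+E)-f}_{L^2}&\le2r&&\text{if }(A,f)\in\cT,\\
\norm{\cF(\Lambda_A+E)}_{L^2}&\le r+\sup_{f\in\mathcal K}\norm{f}_{L^2}&&\text{if }A\in\cA .
\end{align*}
\end{lemma}

\begin{proof}
By precompactness, some projection $P$ onto finitely many basis vectors satisfies $\norm{(1-P)\Lambda_A}\le\delta$ for all $A\in\cA$. Choose finitely many $(A_l,f_l)\in\cT$ so that the points $y_l=P\Lambda_{A_l}$ form a $\delta$-net for the projected data of $\cT$. Choose continuous $\pi_l\ge0$ supported in $B(y_l,3\delta)$, with $\sum\pi_l\le1$ and with equality on the closed balls of radius $2\delta$.

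If $(A,f)\in\cT$ and $y=P(\Lambda_A+E)$, then $\sum\pi_l(y)=1$. Moreover, $\pi_l(y)>0$ implies $\norm{\Lambda_A-\Lambda_{A_l}}\le6\delta$. Hence $\norm{\sum\pi_l(y)f_l-f}_{L^2}\le r$. Now truncate the $f_l$ in the basis of $L^2(\Omega)$. Then approximate the $\pi_l$ by ReLU networks \cite{LLPS93}, uniformly on a compact set containing all $P(\Lambda_A+E)$ with $A\in\cA$. The two changes can be made to cost less than $r$.
\end{proof}

For Theorem \ref{MT2}, take $\cT=\{(A,b)\in\cA\times\cB:\dist_H(A,b)<t\}$. Apply Theorem \ref{MT1} with $K=1/t$ and with $6\delta$ in place of $\delta$. Since $\gamma s\ge1$, it gives the hypothesis of the lemma with $r=C(t^{2s/(2s+d)}+|\log\delta|^{-s})$. \qed

\subsection{Proof of Theorem \ref{MT3}}

{\bf Step 1. Upper bound.} We may assume that $\kappa<1/4$ and that $\varepsilon$ is small. Put
\[
K=\varepsilon^{-\alpha/12},\qquad s_0=6d/(\gamma\alpha).
\]
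For $s\ge s_0$ we have $K^{-\gamma s}\le n^{-1/2}$. Let $\cT$ be the set of pairs $(A,p)\in\cA\times\cP$ for which $\Gamma_A$ is within $n^{-1/2+\kappa}$, in $\norm{\cdot}_K$, of the mean Green operator $\overline D_p+\Gamma_{\bar a(p)}$.

Take two such pairs with $\norm{\Lambda_{A_1}-\Lambda_{A_2}}_{W_\mu}\le6\delta$. The functions $b_j=\bar a(p_j)$ belong to a class $\cB$ with a larger $R$. By Lemma \ref{L:mean}, their defects satisfy
\[
\norm{D_j}_K\le1/K,\qquad\eta\le2n^{-1/2+\kappa}+CK^{-2}\norm{p_1-p_2}_{C^1}.
\]
Let $L=\norm{p_1-p_2}_{L^2}$. Since $\bar a'\ge c$, we have $L\le C\norm{b_1-b_2}_{L^2}$. The Gagliardo--Nirenberg inequality gives $\norm{p_1-p_2}_{C^1}\le CL^{(s-1)/(s+d/2)}$. Also $s(s-1)/(s+d/2)^2\ge1-(d+1)/s$. Theorem \ref{MT1} therefore yields
\[
L\le C\Big(n^{-\frac s{2s+d}+\kappa}+K^{-1}L^{1-\frac{d+1}s}+K^{-\gamma s}+|\log\delta|^{-s}\Big).
\]
By Young's inequality, the second term can be absorbed at the cost of $CK^{-s/(d+1)}\le CK^{-\gamma s}$. So Lemma \ref{L:net} applies with $r=C(n^{-s/(2s+d)+\kappa}+|\log\delta|^{-s})$.

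By Lemma \ref{L:fluct}, the random pair $(A,p)$ lies in $\cT$ with probability at least $1-C_\kappa/n$. On the complement the error of the network is bounded by a constant. This proves \eqref{eq:MT3}.

\medskip
{\bf Step 2. Lower bound.} This is the classical bound for binary regression. Let $t\asymp n^{1/(2s+d)}$, and place of the order of $t^d$ disjoint balls $B(y_l,1/t)$ in $\Omega$. For a small constant $c_2$, all the functions
\[
p=\frac12+c_2t^{-s}\sum_l\pm\chi\big(t(x-y_l)\big)
\]
belong to $\cP$. Changing one sign affects at most $Cnt^{-d}$ cells. The Kullback--Leibler divergence between the two laws of $A$ is thus at most $Cc_2^2nt^{-d-2s}\le1$. The squared $L^2$ distance between the two functions is $ct^{-d-2s}$. Assouad's lemma \cite[Section 2.7]{Ts09} gives a mean square error at least $ct^{-2s}$ for some choice of signs. \qed

\section{Discussion}\label{S9}

\subsection{Conclusions}

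In dimension $d\ge3$, and near sufficiently smooth scalar conductivities, the Calder\'on problem treats two kinds of error differently. An error in the measurements is amplified exponentially. An error in the medium, small only in the sense of homogenization, is not amplified in smooth averages beyond a constant factor. For the random checkerboard, sufficiently precise boundary data reach the minimax exponent of direct observation.

\subsection{Stability and reconstruction analysis}

To benefit from the algebraic rate, the measurement error must be exponentially small in a power of the inverse homogenization error. In the setting of Theorem \ref{MT1} this is unavoidable, by \cite{Ma01}. We do not claim that the term $|\log\delta|^{-s}$ is optimal for the random model.

The DeepONets come from a covering argument. We give no bound on their size and no training procedure. The network of Theorem \ref{MT3} depends on the grid and on the two phases, while that of Theorem \ref{MT2} uses no model for the microstructure. Some constants come from compactness, and the lower bounds on $s$ have not been optimized.

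\subsection{Unsolved problems}

Both media in Theorem \ref{MT1} must be close to the smooth class, and their effective conductivities must be scalar. General anisotropic effective tensors would require a substitute for Lemma \ref{L:cgo}. It would also be of interest to remove the factor $n^\kappa$ from Theorem \ref{MT3}, to treat partial data, and to find an efficient algorithm attaining the same rate.

\end{document}
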